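\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LR}{\operatorname{LR}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{procedure}{Computing a Summary}

\title{Uniform Bounds on the List Replicability Number and Spherical Dimension of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a fixed neural network architecture can be learned, on any finite domain, by an algorithm whose output lies with high probability in a list of constant size. The constant is independent of the domain, the accuracy and the confidence, and the number of samples is polylogarithmic in the size of the domain. We also show that the architecture has finite spherical dimension. Both results hold for every concept class definable in an o-minimal structure, which includes all semialgebraic classes and networks built from ReLU, sigmoid, GELU or softmax units. For these classes this answers questions of Chase, Moran and Yehudayoff and of Chornomaz, Moran and Waknine. For ReLU networks of fixed input dimension and depth, our bounds are polynomial in the number of neurons. As a consequence, no fixed architecture can reproduce the large-margin halfspaces of all dimensions, whatever feature map is applied to its inputs.
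\end{abstract}

\section{Introduction}

A learning algorithm is $L$-list replicable, in the sense of \cite{cmy,dixon}, if every data distribution has a list of $L$ accurate hypotheses which contains the algorithm's output with high probability. A finite list is possible exactly for classes of finite Littlestone dimension \cite{ablmm,cmy}, which excludes even a single neuron on the real line. On a finite domain, such as the inputs of a given precision, a finite list always exists, and the issue is whether it has to grow with the domain. Chase, Moran and Yehudayoff \cite{cmy} showed that it does not for thresholds, and asked whether bounded VC dimension is enough to keep it bounded. The known obstructions are topological. They led Chornomaz, Moran and Waknine \cite{cmw} to define the \textit{spherical dimension} of a class, and to ask whether it is finite whenever the VC dimension is.

For halfspaces, one can select a separating vector which depends continuously on the distribution, and then round it \cite{margin}. This works because the separating vectors form a convex set. For a network with even two hidden units, the parameters which fit the data can form many connected components, and these appear and disappear as the distribution varies. There is then no continuous choice of parameters to round.

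We avoid choosing a network. We first form a probability distribution over all networks, which is concentrated on the accurate ones and varies continuously with the data. We then summarize how this distribution votes on each input. Almost all of the votes are nearly unanimous, so a summary of constant accuracy suffices, however small the target error. The main work is to choose such a summary from a list of bounded size.

Our results are as follows.
\begin{itemize}
\item For every class definable in an o-minimal structure there is a constant $L$ such that, on every finite domain $X$, the class has an $L$-list replicable learner with error $\varepsilon$ and failure probability $\delta$ which uses $O(\varepsilon^{-2}\log^4(2|X|)\log(2/\delta))$ samples. The spherical dimension of the class is at most $2L-2$ (Theorem \ref{thm:main}).
\item We give explicit values of $L$ for Boolean combinations of halfspaces and for ReLU networks. With $d$ inputs and $n$ neurons in $\ell$ hidden layers, one can take $L=(n+d+2)^{O(\ell d^4\log 2d)}$ (Theorem \ref{thm:explicit}).
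\item We show that no definable class disambiguates the large-margin halfspaces of all dimensions, even through arbitrary encodings of the points and the halfspaces (Corollary \ref{cor:margin}).
\end{itemize}
The first item settles both of the questions above for definable classes. The proofs use more than finite VC dimension, and we make no claim about arbitrary VC classes.

\section{Related work}

In \cite{cmy}, list replicability is shown to be equivalent to global stability, and the list size is bounded below by the VC dimension. Further lower bounds follow from local forms of the Borsuk--Ulam theorem \cite{localbu}. The closest upper bounds to ours are due to Blondal, Hatami, Hatami, Lalov and Tretiak. They show that homogeneous halfspaces on a finite subset of $\R^d$ admit lists of size $d$ \cite{margin}, and they determine the list size for extremal classes \cite{extremal}. These papers express list replicability through open covers of the space of realizable distributions. We use covers in the same way, but the space we cover consists of distributions over concepts.

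In \cite{cmw}, the spherical dimension is bounded in terms of the sign-rank, and for extremal classes in terms of the VC dimension. That paper also relates it to the question from \cite{ahhm} of whether large-margin halfspaces have a disambiguation of bounded VC dimension. Disambiguations of bounded sign-rank are excluded in \cite{hhm}, and those of bounded Littlestone dimension in \cite{margin}. These results do not cover networks with hidden layers. Whether bounded sign-rank is preserved by even one intersection is posed as a problem in \cite{hhptz}. Our bounds do not depend on the answer, and they show that neither list size nor spherical dimension can witness a negative one.

Several of our tools come from other settings. O-minimality was used in \cite{ms} to show that sigmoidal networks have finite VC dimension. Shortening a majority vote by approximating it against the dual class is the central step in the compression scheme of \cite{my}, and our distribution over concepts is the exponential mechanism \cite{mt}. Selecting a point one coordinate at a time is used for private learning of halfspaces in \cite{bmns,nty}. There the objective is quasi-concave, while ours is only close to a function with boundedly many pieces. Our search over dyadic scales adapts an idea from private and replicable median algorithms \cite{bns,ilps}.

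The explicit bounds use Forster's transformation \cite{forster}, computed by Tyler's iteration \cite{tyler}. Repeated Forster transformations are used in \cite{hklm} for point location, and in \cite{aps} to find regions on which halfspaces are nearly constant. Recursive partitions in which every hyperplane misses some of the parts are classical in range searching \cite{yaoyao}. We need such a partition to depend continuously on the measure.

\section{Vote covers}

We introduce vote covers and explain what they imply before constructing them. All proofs are in the Appendix.

\subsection{Preliminaries}

A concept class $\HH$ is a nonempty set of measurable functions from a domain to $\{-1,1\}$. We write $\HH|_X$ for its restriction to a subset $X$ of the domain. For a distribution $D$ on labeled examples, let $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. We call $D$ \textit{realizable} if $\inf_{c\in\HH}\err_D(c)=0$.

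\begin{defn}[\cite{cmy}]
A learner is \textbf{$L$-list replicable} with error $\varepsilon$ and failure probability $\delta$ if, for every realizable $D$, there is a set of at most $L$ hypotheses, each with $\err_D\le\varepsilon$, which contains the learner's output with probability at least $1-\delta$. The \textbf{list replicability number} $\LR(\HH)$ is the least $L$ for which such a learner exists for all $\varepsilon,\delta\in(0,1)$.
\end{defn}

\begin{defn}[\cite{cmw}]
The \textbf{spherical dimension} $\sd(\HH)$ is the supremum of those $r$ for which there is a map $u\mapsto D_u$ from the sphere $S^r$ to the realizable distributions, continuous in total variation, such that $D_{-u}$ is obtained from $D_u$ by negating all labels.
\end{defn}

We call $\HH=\{h_\theta:\theta\in\R^k\}$ a \textit{definable class} on $\R^d$ if $\{(x,\theta):h_\theta(x)=1\}$ is definable in an o-minimal expansion of the real field (Definition \ref{def:ominimal}). Every semialgebraic class is definable. The exponential function and the Gaussian error function are definable in one such expansion \cite{wilkie,speissegger}. Hence a fixed finite architecture gives a definable class if it is built from arithmetic operations and threshold, ReLU, maxout, sigmoid, $\tanh$, GELU or softmax units. The weights and inputs need not be bounded.

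\subsection{Covers of the simplex of concepts}

Let $X$ be finite and let $Y\subseteq\{-1,1\}^X$ be nonempty. Let $\Delta(Y)$ be the simplex of probability distributions on $Y$, with the total variation metric. For $\nu\in\Delta(Y)$, write
\[
\nu(x,y)=\nu\{c\in Y:c(x)=y\}
\]
for the share of the vote which the label $y$ receives at $x$.

\begin{defn}\label{def:cover}
Let $\eta>0$. An \textbf{$(L,\eta)$-vote cover} of $Y$ is a cover of $\Delta(Y)$ by relatively open, possibly empty sets $U_h$, indexed by $h\in\{-1,1\}^X$, such that:
\begin{enumerate}
\item every $\nu$ lies in at most $L$ of the sets;
\item if $\nu\in U_h$, then $\nu(x,h(x))\ge\eta$ for all $x\in X$.
\end{enumerate}
The cover has \textbf{radius} $\lambda$ if every closed ball of radius $\lambda$ lies in some $U_h$. A class $\HH$ \textbf{has $(L,\eta)$-vote covers} if every nonempty $Y\subseteq\HH|_X$ has one, for every finite $X$.
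\end{defn}

By compactness, every vote cover has some positive radius. The next theorem shows that $\eta$ and $\lambda$ affect only the number of samples.

\begin{theorem}\label{thm:learner}
Suppose $Y$ has VC dimension $V$ and an $(L,\eta)$-vote cover of radius $\lambda\in(0,1]$. Then for all $\varepsilon,\delta\in(0,1)$ it has an $L$-list replicable learner with error $\varepsilon$ and failure probability $\delta$, whose number of samples is
\[
O\left(\frac{(V+\log(2/\delta))\log^2(2|Y|)}{(\varepsilon\eta\lambda)^2}\right).
\]
\end{theorem}

Although vote covers concern finite restrictions, they control the spherical dimension on the whole domain.

\begin{theorem}\label{thm:sphere}
If $\HH$ has $(L,\eta)$-vote covers, then $\sd(\HH)\le 2L-2$.
\end{theorem}

\section{Construction of vote covers}

The dimension of $\Delta(Y)$ grows without bound, so we need to describe its points approximately by a bounded amount of data. We give one construction for all definable classes, and a quantitative one for classes built from halfspaces.

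\subsection{Obtaining summaries for definable classes}

Let $R\subseteq\R^d\times\R^k$ be definable, with fibers $R_x=\{\theta:(x,\theta)\in R\}$. For finitely supported distributions on $\R^k$, put
\[
\|\nu-\nu'\|_R=\sup_{x\in\R^d}|\nu(R_x)-\nu'(R_x)|.
\]
This is at most their total variation distance. For a tuple $z\in(\R^k)^m$, let $\nu_z$ be its empirical distribution. By VC theory, every $\nu$ is close to some $\nu_z$ with $m$ bounded. There are usually many such tuples, and we show that one can be selected stably.

\begin{theorem}\label{thm:summary}
For every definable $R$ and every $\alpha\in(0,1)$, there are integers $m,L$ and a number $\kappa\in(0,1)$ with the following property. For every finite nonempty $Y\subset\R^k$ there is a map $\sigma:\Delta(Y)\to(\R^k)^m$ such that, for each $\nu\in\Delta(Y)$, the set
\[
\left\{\sigma(\hat\nu)\;:\;\hat\nu\in\Delta(Y),\ \|\hat\nu-\nu\|_R\le\frac{\kappa}{\log_2(2|Y|)}\right\}
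\]
has at most $L$ elements, and each of its elements $z$ satisfies $\|\nu_z-\nu\|_R\le\alpha$.
\end{theorem}

We fix the $km$ real coordinates of $z$ in order. The \textit{cost} of a value for the next coordinate is the least error which the remaining coordinates can still achieve. As a function of that value, the cost is uniformly close to a step function with boundedly many pieces. This is where o-minimality enters. The procedure can be outlined as follows.

\begin{procedure}
For each coordinate in turn:
\begin{enumerate}
\item Form an ordered list of $|Y|^{O(1)}$ candidate values. It depends on the earlier coordinates but not on $\hat\nu$.
\item Select a candidate which lies between the first one of moderately low cost and the first one of low cost. Lemma \ref{lem:crossing} does this with at most six possible answers.
\item If its cost is acceptable, keep it. Otherwise discard it together with all earlier candidates, and return to step 2.
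\end{enumerate}
\end{procedure}

Each return to step 2 passes a breakpoint of the step function, so the number of rounds is bounded independently of $Y$.

\subsection{Obtaining summaries for halfspaces}

The procedure above multiplies the list size in every round. A continuous summary with $K$ real coordinates is more economical, because $\R^K$ has arbitrarily fine open covers in which no point lies in more than $K+1$ sets. For halfspaces we construct such a summary. Its guarantee is stated as a coupling, so that it applies directly to Boolean combinations.

\begin{theorem}\label{thm:continuous}
Let $Z$ be a finite nonempty set, let $m\ge2$, and let $v_1,\dots,v_s:Z\to\R^m$. Let $\mathcal A\subset\R^m$ be finite and nonempty, with $\langle a,v_i(z)\rangle\ne0$ for all $a\in\mathcal A$, all $i$ and all $z$. For every $\alpha\in(0,1/2]$ there is a continuous map $\Phi:\Delta(Z)\to\R^K$, with
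\[
K+1\le(1/\alpha)^{O(sm^2\log m)},
\]
such that any $\nu,\nu'$ with $\Phi(\nu)=\Phi(\nu')$ have a coupling $(z,z')$ satisfying
\[
\Pr\big[\sgn\langle a,v_i(z)\rangle\ne\sgn\langle a,v_i(z')\rangle\big]\le\alpha
\qquad\text{for all }a\in\mathcal A\text{ and all }i.
\]
\end{theorem}

The summary records a linear map which spreads the measure over the sphere, and the masses of the cells of a fixed fine partition of the sphere. It then recursively records a summary of each cell.

\section{Applications to neural networks}

\subsection{List replicability and spherical dimension}

Taking the majority vote of the summary in Theorem \ref{thm:summary} gives our main result.

\begin{theorem}\label{thm:main}
For every definable class $\HH$ on $\R^d$ there is a constant $L$ such that
\[
\LR(\HH|_X)\le L\quad\text{for all finite }X\subset\R^d,
\qquad\text{and}\qquad \sd(\HH)\le2L-2.
\]
The learner uses $O(\varepsilon^{-2}\log^4(2|X|)\log(2/\delta))$ samples and outputs a majority vote of $O(1)$ members of $\HH$. The implied constants depend only on $\HH$.
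\end{theorem}

For inputs with $b$-bit coordinates, the number of samples is therefore polynomial in $b$, and the list size does not depend on $b$. Some growth in the number of samples is unavoidable, already for thresholds \cite{ablmm}. If the list size may depend on $\varepsilon$, then neither realizability nor the majority vote is needed.

\begin{corollary}\label{cor:agnostic}
For every definable class $\HH$ and every $\varepsilon\in(0,1)$ there is a constant $L'$ with the following property. For every finite $X$ and every $\delta\in(0,1)$, some learner uses $O_{\HH,\varepsilon}(\log^2(2|X|)\log(2/\delta))$ samples, and for every distribution $D$ on $X\times\{-1,1\}$ its output lies with probability at least $1-\delta$ in a set of at most $L'$ members of $\HH$. Each of them has error at most $\inf_{c\in\HH}\err_D(c)+\varepsilon$.
\end{corollary}

Theorem \ref{thm:continuous} gives explicit bounds, in which all implied constants are absolute.

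\begin{theorem}\label{thm:explicit}
In each of the following cases, $\LR(\HH|_X)\le L$ for all finite $X$, and $\sd(\HH)\le2L-2$.
\begin{enumerate}
\item The label $c(x)$ is a fixed Boolean function of $s$ conditions $\langle a_i(x),v_i(c)\rangle>0$, where $a_i$ and $v_i$ are arbitrary maps into $\R^m$. Here $L=(2s)^{O(sm^2\log 2m)}$.
\item The domain is $\R^d$, and on every finite set, the positive set of each concept agrees with a union of at most $N$ closed $d$-simplices, where $N\ge1$. Here $L=(2dN)^{O(d^3\log 2d)}$.
\item The positive sets are $\{F>0\}$, where $F$ ranges over ReLU networks with $d$ inputs and a total of $n$ neurons in $\ell\ge1$ hidden layers. Here $L=(n+d+2)^{O(\ell d^4\log 2d)}$.
\end{enumerate}
\end{theorem}

Since the list replicability number is at least the VC dimension \cite{cmy}, polynomial growth with the width in the last case cannot be avoided. We do not claim a polylogarithmic sample bound for these list sizes.

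\subsection{Disambiguation of large-margin halfspaces}

Fix $\gamma\in(0,1)$. We say that $\HH$ \textit{disambiguates} the $\gamma$-margin halfspaces on $S^r$ if there are maps $\phi$ from $S^r$ to the domain of $\HH$, and $\psi:S^r\to\HH$, such that
\[
\psi(w)(\phi(x))=\sgn\langle w,x\rangle\qquad\text{whenever }|\langle w,x\rangle|\ge\gamma.
\]
No regularity is required of $\phi$ or $\psi$. When $\gamma>1/\sqrt2$, these conditions do not force even a pair of points to be shattered.

\begin{corollary}\label{cor:margin}
If $\HH$ disambiguates the $\gamma$-margin halfspaces on $S^r$, then $r\le\sd(\HH)$. In particular, a definable class does so for only finitely many $r$. ReLU networks of fixed input dimension and depth need $r^{\Omega(1)}$ neurons to do so.
\end{corollary}

The first assertion is known \cite{hhm,cmw}, and we include its short proof.

\section{Conclusion and further directions}

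We have shown that a fixed architecture bounds both the list size needed for replicable learning on finite domains and the spherical dimension. Both bounds come from summarizing distributions over its parameters to constant accuracy.

The bounds have limitations. For ReLU networks they are exponential in the depth and in a power of the input dimension, and we do not know whether a bound polynomial in the number of weights is possible. For general definable classes, the constant depends on a uniform finiteness bound which we have not estimated. The learners maintain a distribution over all concepts on the domain, and we make no claim about their running time. It would be interesting to know whether the summaries can be computed efficiently from samples of this distribution.

\newpage
\appendix

\section{Background and Proofs}

\subsection{Background}

We recall the facts about o-minimality, uniform convergence and topology which the proofs use.

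\begin{defn}[cf.\ \cite{vdd}]\label{def:ominimal}
Fix a collection of functions and relations on the reals which includes $+$, $\cdot$ and $<$. A set is \textbf{definable} if it is described by a first-order formula in these, with real parameters. A function is definable if its graph is. The collection is an \textbf{o-minimal expansion of the real field} if every definable subset of $\R$ is a finite union of intervals, where points count as intervals.
\end{defn}

\begin{lemma}[\cite{vdd}, Chapters 3 and 5]\label{lem:ominimal}
In an o-minimal expansion of the real field, definable sets are Borel, and the following hold for every definable $R\subseteq\R^a\times\R^b$.
\begin{enumerate}
\item The family of fibers $\{R_x:x\in\R^a\}$ has finite VC dimension.
\item If $b=1$, there is an integer $B$ such that every fiber is a union of at most $B$ disjoint intervals.
\end{enumerate}
\end{lemma}

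\begin{lemma}[\cite{talagrand}]\label{lem:vc}
Let a family of sets have VC dimension $V$, and let $\rho,\delta\in(0,1)$. Draw $O((V+\log(2/\delta))/\rho^2)$ independent samples from a finitely supported distribution. With probability at least $1-\delta$, the empirical frequency of every set in the family is within $\rho$ of its probability.
\end{lemma}

We also use three classical facts. By the Sauer--Shelah lemma, a class of VC dimension $V$ has at most $(|X|+1)^V$ restrictions to $X$. By the Borsuk--Ulam theorem, a continuous map $S^r\to\R^K$ with $r\ge K$ identifies some antipodal pair. Finally, for every $\xi>0$, the space $\R^K$ has an open cover by sets of diameter less than $\xi$ in which each point lies in at most $K+1$ sets.

\subsection{Proofs of the New Results}

We begin with the consequences of a vote cover. Given a distribution $D$ on $X\times\{-1,1\}$ and $\beta>0$, define $\nu_D\in\Delta(Y)$ by
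\[
\nu_D(c)=\frac{e^{-\beta\err_D(c)}}{W},\qquad W=\sum_{c'\in Y}e^{-\beta\err_D(c')}.
\]

\begin{lemma}\label{lem:gibbs}
If $\{U_h\}$ is an $(L,\eta)$-vote cover of $Y$ and $\nu_D\in U_h$, then
\[
\eta\,\err_D(h)\le\min_{c\in Y}\err_D(c)+\frac{\ln|Y|}{\beta}.
\]
\end{lemma}

\begin{proof}
If $h(x)\ne y$, then the concepts which err on $(x,y)$ have mass $\nu_D(x,h(x))\ge\eta$. Averaging over $D$ gives $\eta\,\err_D(h)\le\sum_c\nu_D(c)\err_D(c)$. Next, $\beta\err_D(c)=\ln(1/\nu_D(c))-\ln W$. The entropy of $\nu_D$ is at most $\ln|Y|$, and $-\ln W\le\beta\min_c\err_D(c)$. Averaging over $\nu_D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learner}]
Set $\beta=\ln(2|Y|)/(\varepsilon\eta)$ and $\rho=\lambda/(2\beta)$. The learner forms the empirical distribution $\hat D$, and outputs some $h$ for which $U_h$ contains the closed ball of radius $\lambda$ about $\nu_{\hat D}$.

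For realizable $D$, take the list $\{h:\nu_D\in U_h\}$. It has at most $L$ members, and each has error at most $\varepsilon$ by Lemma \ref{lem:gibbs}. With the stated number of samples, Lemma \ref{lem:vc} shows that with probability at least $1-\delta$ we have $|\err_{\hat D}(c)-\err_D(c)|\le\rho$ for all $c\in Y$. In that event $\nu_{\hat D}(c)\ge e^{-2\beta\rho}\nu_D(c)$ for all $c$. The total variation distance between the two is then at most $1-e^{-2\beta\rho}\le\lambda$, so the output is in the list.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Let $(D_u)_{u\in S^r}$ be as in the definition of spherical dimension. For $c\in\HH$, the sets $\{u:\err_{D_u}(c)<\eta/4\}$ are open, and they cover $S^r$. Choose a finite $Y\subseteq\HH$ whose sets cover $S^r$.

The concepts in $Y$ partition the domain into finitely many measurable parts on which all of them are constant. Let $X$ contain one point of each part. We identify each function on $X$ with its extension which is constant on parts, and we push each $D_u$ forward to $X\times\{-1,1\}$. This preserves errors. Take an $(L,\eta)$-vote cover of $Y$, and choose $\beta$ with $\ln|Y|/\beta<\eta/4$.

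The map $u\mapsto\nu_{D_u}$ is continuous. Hence the sets $O_h=\{u:\nu_{D_u}\in U_h\}$ form a finite open cover of $S^r$ in which each point lies in at most $L$ sets. By Lemma \ref{lem:gibbs}, $\err_{D_u}(h)<1/2$ for $u\in O_h$. Since $\err_{D_u}(h)+\err_{D_{-u}}(h)=1$, no $O_h$ contains an antipodal pair.

Let $(\varphi_h)$ be a partition of unity subordinate to this cover. Choose distinct points $p_h$ on the moment curve in $\R^{2L-1}$, so that any $2L$ or fewer of them are affinely independent, and put $p(u)=\sum_h\varphi_h(u)p_h$. Then $p(u)$ and $p(-u)$ are convex combinations of two disjoint sets of at most $L$ of these points. Therefore $p(u)\ne p(-u)$ for all $u$, and the Borsuk--Ulam theorem gives $r<2L-1$.
\end{proof}

We now turn to the selection procedure. For a positive integer $M$ and $\omega>0$, write
\[
\lambda(M,\omega)=\frac{\omega}{2(\lfloor\log_2M\rfloor+3)}.
\]
In the next two lemmas, an \textit{estimate} of $g\in\R^M$ is any $\hat g$ with $\|\hat g-g\|_\infty\le\lambda(M,\omega)$. A \textit{rule} is a map $\R^M\to\{1,\dots,M\}$, which sees only the estimate. On inputs for which its description does not make sense, a rule returns $1$.

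\begin{lemma}\label{lem:crossing}
For all $M$, $\omega>0$ and $b\in\R$ there is a rule with the following property. If $\min_i g(i)\le b$, then the rule takes at most six values on the estimates of $g$. For each such value $i$:
\begin{enumerate}
\item some $j\le i$ has $g(j)\le b+2\omega$;
\item every $j<i$ has $g(j)>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H=\lfloor\log_2M\rfloor+1$, $\zeta=\omega/(H+2)$ and $\tau=b+\omega$. Estimates then have error at most $\zeta/2$. Define the nonincreasing functions
\[
f(t)=\min\{i:g(i)\le t\},\qquad \hat f(t)=\min\{i:\hat g(i)\le t\}.
\]
The two required properties say that $f(b+2\omega)\le i\le f(b)$. For $t\ge b+\zeta/2$, the value $\hat f(t)$ is defined and
\begin{equation}\label{eq:interleave}
f(t+\zeta/2)\le\hat f(t)\le f(t-\zeta/2).
\end{equation}
For $v=0,\dots,H$, consider the integer interval
\[
I_v=\big[\hat f(\tau+(H+1-v)\zeta),\ \hat f(\tau-(H+1-v)\zeta)\big].
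\]
All arguments here lie between $b+\zeta$ and $b+2\omega-\zeta$. By \eqref{eq:interleave}, every $I_v$ is contained in $[f(b+2\omega),f(b)]$, and every $I_v$ contains the point $i_*=f(\tau)$. This point does not depend on the estimate.

The rule finds the largest $v$ such that $I_v$ contains a multiple of $2^v$. The value $v=0$ qualifies, and $v=H$ does not because $2^H>M$. Thus $I_{v+1}$ is defined, and it lies strictly between consecutive multiples $a2^{v+1}$ and $(a+1)2^{v+1}$. Necessarily $a=\lfloor i_*/2^{v+1}\rfloor$. The interval $I_v$ contains $i_*$ and a multiple of $2^v$, so it contains one of
\[
2a\cdot2^v,\qquad(2a+1)2^v,\qquad(2a+2)2^v.
\]
The rule returns the least of these which lies in $I_v$. This output has the required properties, and for fixed $g$ and $v$ there are at most three possibilities for it.

It remains to see that $v$ takes at most two values. Let a second estimate give intervals $I'_0,\dots,I'_H$ and the value $v'$. The two estimates differ by at most $\zeta$, so $I_v\subseteq I'_{v-1}$ if $v\ge1$. A multiple of $2^v$ is a multiple of $2^{v-1}$, and hence $v'\ge v-1$. By symmetry, $|v-v'|\le1$.
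\end{proof}

The index found above need not itself have a low value. If it does not, it certifies an oscillation of $g$.

\begin{lemma}\label{lem:search}
For all $M$, $\omega>0$ and $b\in\R$ there is a rule with the following property. Suppose that $\min_i g(i)\le b$ and $\|g-g_0\|_\infty\le\omega$, where $g_0$ is constant on each part of a partition of $\{1,\dots,M\}$ into at most $B$ intervals. Then the rule takes at most $7^B$ values on the estimates of $g$, and each such value $i$ satisfies $g(i)\le b+7\omega$.
\end{lemma}

\begin{proof}
Let $i_0=0$. In round $t$, apply Lemma \ref{lem:crossing} to the entries with indices greater than $i_{t-1}$, and call the resulting index $i_t$. The estimate is accurate enough for this, because $\lambda(M,\omega)$ is nonincreasing in $M$. If $\hat g(i_t)\le b+6\omega$, return $i_t$; in this case $g(i_t)\le b+7\omega$. Otherwise the round fails and we continue.

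Suppose that some index greater than $i_{t-1}$ has $g\le b$, as is true for $t=1$, and that round $t$ fails. Then $g(i_t)>b+5\omega$. By property 2 of Lemma \ref{lem:crossing}, all entries of $g$ in the block $(i_{t-1},i_t]$ exceed $b$. So some index greater than $i_t$ has $g\le b$, and the next round is legitimate. By property 1, the block also has an entry at most $b+2\omega$. Thus $g$ varies by more than $2\omega$ on the block, and $g_0$ is not constant there.

The blocks of different rounds are disjoint, so at most $B-1$ rounds fail. For fixed $g$ and $i_{t-1}$ there are at most six possibilities for $i_t$. The number of possible outputs is therefore at most $6+6^2+\dots+6^B\le7^B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:summary}]
The fibers of $R$ have finite VC dimension. By Lemma \ref{lem:vc}, there is an $m$ such that every finitely supported $\nu$ has a tuple $z\in(\R^k)^m$ with $\|\nu_z-\nu\|_R\le\alpha/2$. Put $J=km$ and $\omega=\alpha/(18J)$. By the same lemma there is an $m'$ such that, for every finite $Y$, every $\nu\in\Delta(Y)$ has a tuple $S\in Y^{m'}$ with $\|\nu_S-\nu\|_R\le\omega$.

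Identify $(\R^k)^m$ with $\R^J$. For a prefix $p\in\R^j$, where $0\le j\le J$, define its cost by
\[
q_\nu(p)=\inf\{\|\nu_z-\nu\|_R: z\in\R^J\text{ begins with }p\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:lipschitz}
|q_\nu(p)-q_{\nu'}(p)|\le\|\nu-\nu'\|_R.
\end{equation}

For $j<J$, consider the function $(S,p,t)\mapsto q_{\nu_S}(p,t)$ on $(\R^k)^{m'}\times\R^j\times\R$. The suprema and infima which define it range over multiples of $1/(mm')$ in $[0,1]$, so they are attained. Each of its sublevel sets is described by existential quantifiers over the remaining coordinates of $z$, a universal quantifier over $x$, and a Boolean combination of $m+m'$ instances of $R$. The function is therefore definable. Apply Lemma \ref{lem:ominimal} to its finitely many level sets. We obtain a single $B$ such that, for all $j$, $S$ and $p$, the function $t\mapsto q_{\nu_S}(p,t)$ is constant on each part of a partition of $\R$ into at most $B$ intervals. None of $m$, $m'$, $\omega$ and $B$ depends on $Y$. Set
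\[
L=7^{BJ},\qquad\kappa=\frac{\omega}{6m'},\qquad a_j=\frac\alpha2+9\omega j.
\]

Now fix $Y$. For every prefix $p$ of length less than $J$ and every $S\in Y^{m'}$, fix one minimizer of $t\mapsto q_{\nu_S}(p,t)$. Let $T(p)$ be the set of these minimizers as $S$ varies. Its size $M$ is at most $|Y|^{m'}$, and so
\begin{equation}\label{eq:precision}
\frac{\kappa}{\log_2(2|Y|)}\le\lambda(M,\omega).
\end{equation}
We define $\sigma(\hat\nu)$ by extending the empty prefix $J$ times. Given $p\in\R^j$ with $T(p)=\{t_1<\dots<t_M\}$, apply the rule of Lemma \ref{lem:search}, with $b=a_j+2\omega$, to the vector $\hat g(i)=q_{\hat\nu}(p,t_i)$. If the rule returns $i$, append $t_i$ to $p$.

Fix $\nu$, and call a prefix \textit{reachable} if it arises from some $\hat\nu$ within the distance of $\nu$ stated in the theorem. We show by induction that there are at most $7^{Bj}$ reachable prefixes of length $j$, and that each satisfies $q_\nu(p)\le a_j$. For $j=0$ this holds by the choice of $m$.

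Let $p$ be reachable of length $j<J$, and choose $S\in Y^{m'}$ with $\|\nu_S-\nu\|_R\le\omega$. Put $g(i)=q_\nu(p,t_i)$ and $g_0(i)=q_{\nu_S}(p,t_i)$. Then $g_0$ has at most $B$ constant pieces, and $\|g-g_0\|_\infty\le\omega$ by \eqref{eq:lipschitz}. Since $T(p)$ contains a minimizer for $S$,
\[
\min_i g(i)\le\min_i g_0(i)+\omega=q_{\nu_S}(p)+\omega\le q_\nu(p)+2\omega\le b.
\]
By \eqref{eq:lipschitz} and \eqref{eq:precision}, the vector $\hat g$ is an estimate of $g$. Lemma \ref{lem:search} shows that $p$ has at most $7^B$ reachable extensions, each of cost at most $b+7\omega=a_{j+1}$. This completes the induction. The case $j=J$ is the theorem, since $a_J=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:summary} to $R=\{(x,\theta):h_\theta(x)=1\}$ with $\alpha=1/4$. Given a nonempty $Y\subseteq\HH|_X$, choose one parameter vector for each of its concepts, and so regard $Y$ as a subset of $\R^k$. For $z=(\theta_1,\dots,\theta_m)$, let $\operatorname{maj}(z)$ be the majority vote of $h_{\theta_1},\dots,h_{\theta_m}$ on $X$, with ties resolved as $1$.

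Put $\lambda_0=\kappa/\log_2(2|Y|)$. Let $U_h$ be the union of the open total variation balls of radius $\lambda_0$ about all $\hat\nu$ with $\operatorname{maj}(\sigma(\hat\nu))=h$. These sets form an open cover of radius $\lambda_0/2$, and each $\nu$ lies in at most $L$ of them. If $\nu\in U_h$, then $h=\operatorname{maj}(z)$ for some $z$ with $\|\nu_z-\nu\|_R\le1/4$. At each $x$, at least half of the entries of $z$ vote for $h(x)$, so $\nu(x,h(x))\ge1/4$.

Thus $\HH$ has $(L,1/4)$-vote covers, and Theorems \ref{thm:learner} and \ref{thm:sphere} apply. The VC dimension of $\HH$ is finite, so $\log(2|Y|)=O(\log(2|X|))$ for $Y=\HH|_X$. This gives the sample bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agnostic}]
Apply Theorem \ref{thm:summary} with the roles of inputs and parameters exchanged. That is, take $R=\{(\theta,(x,y)):h_\theta(x)\ne y\}$, $Y=X\times\{-1,1\}$ and $\alpha=\varepsilon/2$, and let $L'$ be the resulting list size. The learner computes $z=\sigma(\hat D)$. It outputs $h_\theta$ for a minimizer $\theta$ of $\nu_z(R_\theta)$, chosen as a function of $z$ alone.

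By Lemma \ref{lem:vc}, the stated number of samples gives $\|\hat D-D\|_R\le\kappa/\log_2(2|Y|)$ with probability at least $1-\delta$. In that event $z$ lies in a set of size at most $L'$ determined by $D$. Moreover $|\nu_z(R_\theta)-\err_D(h_\theta)|\le\varepsilon/2$ for all $\theta$, which gives the error bound.
\end{proof}

For the explicit bounds we need an approximate Forster transformation which depends continuously on the measure. We obtain it by stopping Tyler's iteration \cite{tyler} after a fixed number of steps. For an invertible matrix $A$, write $u_A(y)=Ay/|Ay|$.

\begin{lemma}\label{lem:forster}
Let $m\ge2$ and let $Z$ be finite. For $z\in Z$, let $\mu_z$ be a probability measure on $S^{m-1}$ with bounded density, and put $\mu_\nu=\sum_z\nu(z)\mu_z$. There is a continuous map $A:\Delta(Z)\to SL_m(\R)$ such that
\[
\int\langle b,u_{A(\nu)}(y)\rangle^2\,d\mu_\nu(y)\ge\frac1{2m}
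\qquad\text{for all }\nu\text{ and all unit vectors }b.
\]
\end{lemma}

\begin{proof}
Set $A_0=I$, abbreviate $u_j=u_{A_j}(y)$, and define
\[
\Sigma_j=m\int u_ju_j^{T}\,d\mu_\nu,\qquad
A_{j+1}=(\det\Sigma_j)^{1/(2m)}\,\Sigma_j^{-1/2}A_j.
\]
Each $\Sigma_j$ has trace $m$, and it is positive definite because $\mu_\nu$ has a density. Each $A_j$ has determinant one and is continuous in $\nu$.

Let $\chi_j$ be the least eigenvalue of $\Sigma_j$. Since $u_j^T\Sigma_j^{-1}u_j\le1/\chi_j$,
\[
\Sigma_{j+1}=\Sigma_j^{-1/2}\left(m\int\frac{u_ju_j^T}{u_j^T\Sigma_j^{-1}u_j}\,d\mu_\nu\right)\Sigma_j^{-1/2}\succeq\chi_jI.
\]
So $\chi_j$ is nondecreasing in $j$.

Consider $P_j=\int\ln|A_jy|^2\,d\mu_\nu$, which starts at $P_0=0$. We have $\int u_j^T\Sigma_j^{-1}u_j\,d\mu_\nu=1$, so Jensen's inequality gives
\[
P_{j+1}-P_j=\frac1m\ln\det\Sigma_j+\int\ln(u_j^T\Sigma_j^{-1}u_j)\,d\mu_\nu\le\frac1m\ln\det\Sigma_j.
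\]
Because the trace is $m$, the number $\ln\det\Sigma_j$ is the sum of the nonpositive terms $\ln t+1-t$ over the eigenvalues $t$. If $\chi_j<1/2$, this sum is below $\ln(1/2)+1/2<-1/6$.

On the other hand, $A_j$ has a singular value at least one, so $|A_jy|\ge|\langle e,y\rangle|$ for some unit vector $e$. Let $\Lambda$ bound the densities of all $\mu_z$ with respect to the uniform probability measure $dy$. Then
\[
P_j\ge-\Lambda\int_{S^{m-1}}|\ln y_1^2|\,dy=:-C,
\]
where $C$ is finite and independent of $\nu$ and $j$. Fix an integer $j>6mC$. If $\chi_j<1/2$, then each of the first $j$ steps lowered $P$ by at least $1/(6m)$, a contradiction. So we may take $A=A_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Say that a continuous map $\Phi:\Delta(Z)\to\R^K$ has \textit{errors} $(e_1,\dots,e_s)$ if the conclusion of the theorem holds with $e_i$ in place of $\alpha$ for each index $i$. The map to $\R^0$ has errors $(1,\dots,1)$. Given $\Phi$ and an index $i$, we construct $\Phi'$ for which $e_i$ is multiplied by $1-1/(4m)$ and the other errors are unchanged.

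Take a maximal $1/(4\sqrt m)$-separated subset of $S^{m-1}$, and let $Q_1,\dots,Q_t$ be its Voronoi partition, with ties resolved by index. These cells have diameter at most $1/(2\sqrt m)$ and boundaries of measure zero. Comparing volumes gives $t\le t_0:=(9\sqrt m)^m$.

For each $z$, let $\mu_z$ be uniform on a cap about $v_i(z)/|v_i(z)|$, so small that every $\langle a,\cdot\rangle$ with $a\in\mathcal A$ has constant sign on it. Let $A(\nu)$ be given by Lemma \ref{lem:forster}. Split $\nu$ into the measures $\nu^1,\dots,\nu^t$ on $Z$ defined by
\[
\nu^j(z)=\nu(z)\,\mu_z\{y:u_{A(\nu)}(y)\in Q_j\},
\]
and let $w_j$ be the total mass of $\nu^j$. These are continuous in $\nu$ by dominated convergence, since the cell boundaries have measure zero. Define
\[
\Phi'(\nu)=\Big(A(\nu),\ \big(w_j,\ w_j\Phi(\nu^j/w_j)\big)_{j=1}^t\Big),
\]
where $w_j\Phi(\nu^j/w_j)$ is read as zero when $w_j=0$. The map $\Phi$ is bounded, so $\Phi'$ is continuous. Its number $K'$ of coordinates satisfies
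\[
K'+1=m^2+1+t(K+1)\le2t_0(K+1).
\]

Suppose $\Phi'(\nu)=\Phi'(\nu')$. Then $\nu$ and $\nu'$ have the same matrix $A$ and the same masses $w_j$. For each $j$ with $w_j>0$, their normalized $j$th pieces have the same image under $\Phi$, and so have a coupling with errors $(e_1,\dots,e_s)$. Mix these couplings with weights $w_j$. The result couples $\nu$ and $\nu'$, and none of its errors is larger than before.

To see the improvement at the index $i$, fix $a\in\mathcal A$ and let $b$ be the unit vector in the direction of $(A^{-1})^Ta$. Then $\langle a,y\rangle$ and $\langle b,u_A(y)\rangle$ have the same sign. Call $Q_j$ \textit{clear} if it contains a point $u$ with $\langle b,u\rangle^2>1/(4m)$. By Lemma \ref{lem:forster},
\[
\frac1{2m}\le\frac1{4m}+\sum_{Q_j\text{ clear}}w_j.
\]
By the diameter bound, $\langle b,\cdot\rangle$ has constant sign on a clear cell $Q_j$. If $z$ is in the support of the $j$th piece of $\nu$ or of $\nu'$, then $u_A$ sends some point of its cap into $Q_j$, so $\langle a,v_i(z)\rangle$ has that sign. Clear cells therefore contribute no disagreement, and the total is at most $(1-1/(4m))e_i$.

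Apply this construction $\lceil4m\ln(1/\alpha)\rceil$ times for each $i$. All errors are then at most $\alpha$, and
\[
K+1\le(2t_0)^{s\lceil4m\ln(1/\alpha)\rceil}=(1/\alpha)^{O(sm^2\log m)}.\qedhere
\]
\end{proof}

The next lemma converts a continuous summary into a vote cover.

\begin{lemma}\label{lem:round}
Let $Y\subseteq\{-1,1\}^X$ with $X$ finite, and let $N\ge1$. Suppose that $\Phi:\Delta(Y)\to\R^K$ and $p_x:\Delta(Y)\to\R$, for $x\in X$, are continuous, and that:
\begin{enumerate}
\item $\nu(x,1)/N\le p_x(\nu)\le\nu(x,1)$ for all $\nu$ and $x$;
\item $\Phi(\nu)=\Phi(\nu')$ implies $|p_x(\nu)-p_x(\nu')|\le1/(8N)$ for all $x$.
\end{enumerate}
Then $Y$ has a $(K+1,1/(4N))$-vote cover.
\end{lemma}

\begin{proof}
The pairs $(\nu,\nu')$ with $\max_x|p_x(\nu)-p_x(\nu')|\ge1/(4N)$ form a compact set, on which $\Phi(\nu)\ne\Phi(\nu')$. So $|\Phi(\nu)-\Phi(\nu')|\ge\xi$ on this set, for some $\xi>0$. Cover $\R^K$ by open sets of diameter less than $\xi$, with each point in at most $K+1$ of them.

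For each nonempty preimage $O$ of one of these sets, choose $\nu_O\in O$. Let $h_O(x)=1$ if $p_x(\nu_O)\ge1/(2N)$, and $h_O(x)=-1$ otherwise. Let $\nu\in O$. If $h_O(x)=1$, then $\nu(x,1)\ge p_x(\nu)>1/(4N)$. If $h_O(x)=-1$, then $\nu(x,1)\le Np_x(\nu)<3/4$, so $\nu(x,-1)>1/4$. Take $U_h$ to be the union of the sets $O$ with $h_O=h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
By Theorems \ref{thm:learner} and \ref{thm:sphere}, it suffices to construct vote covers. Fix a finite nonempty $X$ and a nonempty $Y\subseteq\HH|_X$.

\begin{enumerate}
\item Choose a representative in $\HH$ for each member of $Y$. Using one extra coordinate, subtract a small positive constant from every inner product, so that none vanishes on $X\times Y$ and the $s$ conditions are unchanged. Apply Theorem \ref{thm:continuous} in $\R^{m+1}$ with $Z=Y$, $\mathcal A=\{a_i(x):i\le s,\ x\in X\}$ and $\alpha=1/(8s)$. Two concepts can disagree at $x$ only if one of their $s$ signs at $x$ differs. Under the coupling this has probability at most $1/8$. So Lemma \ref{lem:round} applies with $N=1$ and $p_x(\nu)=\nu(x,1)$.

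\item Let $Z=Y\times\{1,\dots,N\}$. Assign a simplex $T_{c,j}$ to each $(c,j)\in Z$, so that $c(x)=1$ for $x\in X$ exactly when $x\in\bigcup_jT_{c,j}$. If $c$ needs fewer than $N$ simplices, add some which miss $X$. Each simplex is given by $d+1$ affine inequalities. After relaxing them slightly, we have vectors $v_1(z),\dots,v_{d+1}(z)\in\R^{d+1}$ such that, for $x\in X$, the numbers $\langle(1,x),v_i(z)\rangle$ are nonzero, and are all positive exactly when $x\in T_z$.

Apply Theorem \ref{thm:continuous} with $s=m=d+1$, $\mathcal A=\{(1,x):x\in X\}$ and $\alpha=1/(8N(d+1))$. For $\nu\in\Delta(Y)$, let $\bar\nu$ be its product with the uniform distribution on $\{1,\dots,N\}$, and put $p_x(\nu)=\bar\nu\{z:x\in T_z\}$. A concept has between $1$ and $N$ simplices containing $x$ if it is positive at $x$, and none otherwise. This gives the first hypothesis of Lemma \ref{lem:round}. A union bound over the $d+1$ signs gives the second, for the map $\nu\mapsto\Phi(\bar\nu)$.

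\item We reduce to the previous case. On a polyhedron where the earlier layers are affine, a hidden layer introduces at most $n$ hyperplanes, and these cut it into at most $(n+1)^d$ full-dimensional pieces. So $\R^d$ is covered by at most $(n+1)^{d\ell}$ closed full-dimensional polyhedra on which $F$ is affine, each given by at most $n$ inequalities.

Choose $\tau>0$ smaller than every positive value of $F$ on $X$, and a simplex containing $X$ in its interior. Intersect each polyhedron with this simplex and with $\{F\ge\tau\}$. The full-dimensional intersections contain all positive points of $X$ and no negative ones. Each is a polytope with at most $n+d+2$ facets.

In a complete flag of such a polytope, each proper face is the intersection of the next larger face with a facet. There are therefore at most $(n+d+2)^d$ flags, and the barycentric subdivision has one $d$-simplex for each. The previous case applies with $N=(n+d+2)^{d(\ell+1)}$.\qedhere
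\end{enumerate}
\end{proof}

Finally, we turn a disambiguation into a sphere of realizable distributions.

\begin{proof}[Proof of Corollary \ref{cor:margin}]
By compactness, there is a finite $P\subset S^r$ such that every $w\in S^r$ has $\langle w,x\rangle>\gamma$ for some $x\in P$. Define $D_w$ by drawing $x\in P$ with probability proportional to $\max\{0,|\langle w,x\rangle|-\gamma\}$, and returning the example $(\phi(x),\sgn\langle w,x\rangle)$.

The weights are continuous in $w$, their sum is positive, and the label of $x$ is locally constant wherever its weight is positive. So $D_w$ is continuous in total variation. The concept $\psi(w)$ has error zero under $D_w$, and $D_{-w}$ is $D_w$ with its labels negated. Hence $r\le\sd(\HH)$. The remaining assertions follow from Theorems \ref{thm:main} and \ref{thm:explicit}.
\end{proof}

\end{document}
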